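# The Cost of One Pixel: Uniform Feature Recovery in Nonlinear Generative Compressed Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

In nonlinear generative compressed sensing (GCS), a signal $x^*$ in the range of an $L$-Lipschitz model $G:\mathbb B_2^k(r)\to\mathbb R^n$ is observed through $y_i=f_i(a_i^\top x^*)$, $i\le m$, with Gaussian $a_i$ and random links $f_i$. For reconstructing the whole signal, a guarantee for all signals at once is known to cost little more than a guarantee for one. We ask whether this remains true when only one linear feature $u^\top x^*$, such as a pixel, is wanted. For a fixed signal, $O(1/\epsilon^2)$ measurements give accuracy $\epsilon$. We show that for all signals at once, and features of small amplitude, the worst-case number is asymptotically $2k\log(Lr)/(J\epsilon^2)$. Here $J$ is a variant of Fisher information that discounts the noise shared by all signals. It is finite for every finite-valued link with finite Fisher information, and one pixel then costs as much as the entire signal, up to a logarithmic factor. We prove finite-sample lower bounds of the same kind for 1-bit and uniform quantization with uniform dither. For a Lipschitz link with additive Gaussian noise, the optimal uniform error is smaller, of order $m^{-1/2}+k\log(Lrm)/m$.

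## 1 Introduction

A sensing device is built once and then used on many signals. Its sensing vectors, thresholds and offsets may be random, but they are drawn a single time. A guarantee is *uniform* if that draw serves every signal of interest, and *non-uniform* if it serves a signal fixed in advance.

In GCS [1], the signals of interest form the range of a generative model. Chen, Scarlett, Ng and Liu [2] proved that, for a broad class of nonlinear measurements, the generalized Lasso recovers all these signals to $\ell_2$-error $\epsilon$ from $\tilde O(k/\epsilon^2)$ measurements. This matches the non-uniform bounds up to logarithms. Uniformity is cheap here because reconstructing even one signal requires a union bound over the range of the model.

That explanation fails if we want only one number, such as a pixel or the score of a linear classifier. For a fixed signal, this number can be estimated from $O(1/\epsilon^2)$ measurements with no prior at all. The uniform guarantee that follows from [2] reconstructs the signal first, at about $k\log L$ times the cost.

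**Problem:** Let $\mathcal K=G(\mathbb B_2^k(r))$, and fix a unit vector $u$ before drawing $(a_i,f_i)_{i=1}^m$. How accurately can $u^\top x^*$ be recovered from $(a_i,y_i)_{i=1}^m$, simultaneously for all $x^*\in\mathcal K$? For which links is this easier than recovering $x^*$?

### 1.1 Related Work

**Recovery of whole signals:** Non-uniform guarantees for the generalized Lasso appear in [3] and, for generative priors, in [4]. Uniform guarantees were developed by Genzel and Stollenwerk [5] and in [2]. Abdalla, Balan and Chen [6] recently showed that uniformity costs at most logarithmic factors for sparse signals too, even when the link has jumps. The lower bounds in [7, 8, 9] concern the $\ell_2$-error and do not constrain a prescribed coordinate.

**Recovery of features:** Linear features of linearly measured signals are studied in [10, 11]. For a fixed signal, debiased estimators achieve error $O(m^{-1/2})$ per coordinate in sparse regression [12] and sparse single index models [13]. When the design covariance is unknown, an extra term of order (model complexity)$/m$ is unavoidable [14, 15]. Our Theorem 4 adapts the idea behind those lower bounds to show that uniformity forces such a term even when the covariance is known. We know of no earlier lower bound for uniform recovery of one feature under a random link.

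**Tools:** Our estimator is a classical one-step correction [16] of a pilot estimate in the style of [17]. The definition of $J$ modifies Huber's variational definition of Fisher information [18]. The lower bounds use soft covering [19] and the truncated second moment method [20].

### 1.2 Contributions

- Theorem 1 gives the optimal uniform error for small features, including its constant. It covers the piecewise Lipschitz links of [2] under a moment and correlation condition, and assumes no smoothness of the output distribution.
- Corollary 1 and Theorems 2 and 3 show that, for noisy or dithered quantizers, the $\tilde O(k/\epsilon^2)$ measurements of [2] are needed for a single feature, up to logarithms. This holds for every decoder that sees only $(a_i,y_i)_{i=1}^m$.
- Theorem 4 gives the smaller optimal rate under additive noise, together with a uniform entrywise guarantee.

Section 3 outlines the arguments. Complete proofs are in the supplementary material.

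### 1.3 Notation

Throughout, $m\ge3$ and $Lr\ge k\vee3$, and we set
$$H=k\log(Lr),\qquad H_m=k\log(Lrm).$$
The variables $g,g'$ are independent standard normals, independent of $f$, with density $\varphi$. We write $P$ for the law of one row $(a,f)$, $P_m$ for the empirical measure of $m$ rows, $P\Phi$ for the mean of $\Phi$, and $\mathbb G_m=\sqrt m(P_m-P)$. Total variation distance is $\mathrm{TV}$, and $\{t\}$ is the fractional part of $t$. The uniform quantizer is $\mathcal Q_\delta(t)=\delta(\lfloor t/\delta\rfloor+\frac12)$. Constants $C,c$, and those hidden in $\lesssim$ and $\asymp$, may depend on the law of $f$ unless they are called absolute. Suprema are handled by outer expectation where necessary.

## 2 Main Results

### 2.1 Problem Setup

**Assumption 1.** The rows $(a_i,f_i)_{i=1}^m$ are i.i.d. copies of $(a,f)$, where $a\sim\mathcal N(0,I_n)$ and $f$ is an independent, jointly measurable random function. A signal $x$ produces $y=\mathbf f(Ax)=(f_i(a_i^\top x))_{i\le m}$.

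A decoder $\hat\theta(A,y)$ may depend on $\mathcal K$, $u$ and the law of $f$. Like the generalized Lasso, it does not see the realizations $f_i$. In particular, it does not see the dither.

**Definition 1.** The *uniform feature error* $\mathcal E_m(\mathcal K,u)$ is the infimum of those $\epsilon$ for which some decoder satisfies
$$\mathbb P\Big(|\hat\theta(A,\mathbf f(Ax))-u^\top x|\le\epsilon\ \text{ for all }x\in\mathcal K\Big)\ge\tfrac34 .$$
For $\kappa\in(0,1]$, let $\mathcal E_m(\kappa)$ be its supremum over all $n$, all unit vectors $u$, and all $L$-Lipschitz $G:\mathbb B_2^k(r)\to\mathbb S^{n-1}$ with $|u^\top G|\le\kappa$.

The choice $\kappa=1$ imposes no restriction. Small $\kappa$ describes a pixel of a large image of unit norm.

### 2.2 Assumptions

**Assumption 2.** We have $\mathbb E[f(g)^2(1+g^2)]<\infty$ and $\mu:=\mathbb E[f(g)g]\ne0$. Moreover,
$$\mathbb E\sup_{|t-g|\le\beta}\big(|f(t)-f(g)|\wedge1\big)\le C\beta\qquad\text{for all }\beta>0. \tag{2.1}$$

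Condition (2.1) holds for the piecewise Lipschitz links with separated jumps in [2, Assumption 2], since $g$ lies within $\beta$ of a jump with probability $O(\beta)$.

For unit $x$ we have $\mathbb E[f(a^\top x)a]=\mu x$. By Chebyshev's inequality, $(\mu m)^{-1}y^\top Au$ therefore has error $O(m^{-1/2})$ for each fixed signal. This is the non-uniform benchmark.

**Definition 2.** For $\psi\in C_c^\infty(\mathbb R^2)$, evaluated at $(f(g),g)$, put
$$S(\psi)=\mathbb E[g\psi-\partial_2\psi],\qquad \bar\psi=\mathbb E[\psi\mid f],\qquad V(\psi)=\mathbb E(\psi-\bar\psi)^2 .$$
The *Fisher information* $I$ and the *uniform information* $J$ of the link are defined by
$$\frac1I=\inf_{S(\psi)=1}\mathbb E\psi^2,\qquad\qquad \frac1J=\inf_{S(\psi)=1}V(\psi).$$

Since $\mu\ne0$, the functional $S$ is nonzero, so $0<I\le J\le\infty$. For a smooth channel, $I$ is the usual Fisher information of $f(t)$ about $t$, averaged over $t=g$. The quantity $J$ ignores the part of $\psi$ that depends on the sensor alone. By Cauchy–Schwarz, $J\le\mathbb Eh^2$ for every $h=h(f,g)$ satisfying
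$$\mathbb E[h\mid f]=0,\qquad \mathbb E[h\psi]=S(\psi)\quad\text{for all }\psi. \tag{2.2}$$

### 2.3 Main Theorem and its Implications

**Theorem 1.** *Under Assumptions 1 and 2, for every $\zeta>0$ there are $\kappa_*>0$ and $L_*$, depending only on $\zeta$ and the law of $f$, with the following property. If $k\ge1$, $Lr\ge k\vee L_*$ and $0<\kappa\le\kappa_*$, then for all sufficiently large $m$,*
$$\left|\frac{m\,\mathcal E_m(\kappa)^2}{k\log(Lr)}-\frac2J\right|\le\zeta .$$

The lower bound extends to $\kappa=1$ by monotonicity. The whole signal can be recovered uniformly to error $O(\sqrt{H_m/m})$; see [2] or Lemma 7. Hence, when $J<\infty$, asking for only one feature saves at most a logarithmic factor.

**Remark 1.** The threshold on $m$ does not depend on $n$, so the theorem includes the regime $m\ll n$. The lower bound is attained with $n=O(H^3)$.

**Remark 2.** The channel $t\mapsto\mathrm{Law}(f(t))$ does not determine $J$. Let $\tau_1,\tau_2$ be independent standard normals. The links $t+\tau_1$ and $t+\tau_1\cos t+\tau_2\sin t$ both have output law $\mathcal N(t,1)$, so their non-uniform theories coincide. The first has $J=\infty$, as one sees by approximating $\psi(y,t)=y-t$. The second has $J<\infty$, because
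$$h=f(g)-g+\frac{\mathbb E\cos g}{\mathbb E\sin^2g}\,(\tau_2\cos g-\tau_1\sin g)\sin g$$
satisfies (2.2).

**(A) Noisy quantizers.** For these links the constant in Theorem 1 is positive.

**Corollary 1.** *Theorem 1 holds with $J<\infty$ in each of the following cases.*

1. *The link satisfies Assumption 2, takes values in a fixed finite set, and has $I<\infty$.*
2. *The link is $f(t)=\mathcal Q_\delta(t+\tau)$ with $\tau\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. Moreover, $\delta^2J\to12$ as $\delta\to0$ with $\sigma$ fixed.*

**Remark 3.** The first case includes probit and logistic measurements. In the second case, with small $\delta$, the uniform error is about $\delta\sqrt{H/(6m)}$. To leading order it depends on the quantization step and not on $\sigma$.

Uniform dithers have $I=\infty$, because $\int_0^1\frac{dv}{v(1-v)}$ diverges. The divergence is only logarithmic, and the next two results give finite-sample lower bounds for these models.

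**(B) 1-bit GCS with dithering.**

**Theorem 2.** *There are absolute constants $C,c>0$ such that the following holds. Let $f(t)=\operatorname{sign}(t+\tau)$ with $\tau$ uniform on $[-\lambda,\lambda]$. If $\lambda\ge C\sqrt{\log m}$ and $Lr\ge C$, then*
$$\mathcal E_m(1)\ge c\min\Big\{\sqrt{\frac{\lambda k\log(Lr)}m},\ \frac1{\sqrt{\log m}}\Big\}.$$

For $\lambda\asymp\sqrt{\log m}$, the choice made in [2, Corollary 2], this matches the whole-signal bound there up to logarithms. The non-uniform error is $O(\lambda/\sqrt m)$.

**(C) Uniformly quantized GCS with dithering.** Here the lower bound holds already for the linear model $G(z)=(Lz,0)$, with $R=Lr$.

**Theorem 3.** *There are absolute constants $C,c>0$ such that the following holds. Let $f(t)=\mathcal Q_\delta(t+\tau)$ with $\tau$ uniform on $[-\frac\delta2,\frac\delta2]$. Let $\mathcal K=\mathbb B_2^k(R)\times\{0\}$, with $k\ge3$ and $R\ge C\delta\sqrt{\log m}$. Then*
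$$\mathcal E_m(\mathcal K,e_1)\ge\frac{c\,\delta}{\sqrt{\log m}}\min\Big\{1,\ \sqrt{\frac km\log\frac R{\delta\sqrt{\log m}}}\Big\}.$$

**Remark 4.** This matches [2, Corollary 4] up to logarithms. For $m\ge2k+2$, least squares estimates $x_1^*$ with error $O(\delta/\sqrt m)$ for each fixed signal. If the quantizer is removed and the dither kept, its error does not depend on $x^*$, so the same bound is uniform. The gap is therefore caused by quantization.

**(D) Lipschitz links with additive noise.**

**Theorem 4.** *Let $f(t)=f_0(t)+\tau$, where $f_0$ is deterministic and Lipschitz, $\mu\ne0$, and $\tau\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. If $Lr\ge k\vee C$ and $m\ge H_m$, then*
$$\mathcal E_m(1)\asymp\frac1{\sqrt m}+\frac{k\log(Lrm)}m .$$
*If also $m\ge\log(2n)$, then for every $L$-Lipschitz $G:\mathbb B_2^k(r)\to\mathbb S^{n-1}$ some decoder satisfies, with probability at least $3/4$,*
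$$\sup_{x^*\in\mathcal K}\|\hat x-x^*\|_\infty\lesssim\sqrt{\frac{\log(2n)}m}+\frac{k\log(Lrm)}m .$$

In this model one feature costs $\tilde O(\epsilon^{-2}+k/\epsilon)$ measurements.

## 3 Proof Sketch

### 3.1 Separating the Shared Noise

Start from a pilot estimate $\tilde x\in\mathcal K$. Choose $\psi$ with $S(\psi)=1$, and set
$$\hat\theta=u^\top\tilde x+\frac1m\sum_{i=1}^m\psi(y_i,a_i^\top\tilde x)\,a_i^\top u_{\tilde x},\qquad u_{x}:=u-(u^\top x)x. \tag{3.1}$$
The correction removes the pilot error to first order. For small features, what remains is close to the empirical mean of $\psi(f(a^\top x^*),a^\top x^*)\,a^\top u$.

The part $\bar\psi\,a^\top u$ is the same for every signal and needs no union bound. The rest has variance $V(\psi)$, and its maximum over about $e^H$ signals contributes $\sqrt{2V(\psi)H/m}$.

### 3.2 Choosing the Signal after the Ensemble

A prior on signals that is independent of the ensemble cannot give a lower bound above the non-uniform error. We therefore let the signal depend on the ensemble.

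**Lemma 1.** *Let $Q^\pm$ be joint laws of $(A,\mathbf f,x)$ under which $x$ takes finitely many values in $\mathcal K$ and $u^\top x=\pm\epsilon$. Suppose that*

1. *under each law, $(A,\mathbf f)$ is within total variation $1/8$ of $P^{\otimes m}$;*
2. *the two laws of $(A,\mathbf f(Ax))$ are at total variation less than $1/4$.*

*Then $\mathcal E_m(\mathcal K,u)\ge\epsilon$.*

To build $Q^\pm$, pick one of $N$ base signals at random and move it in the direction $\pm u$. Then tilt the law of each row so that the move is invisible in the data.

A single tilt would be easy to detect from the ensemble. However, if it preserves the law of $(a^\top u,f)$, the tilts for different base signals are nearly independent, and their mixture is close to $P^{\otimes m}$. To first order, these two requirements on the tilt are exactly (2.2). The cheapest tilt has relative entropy about $J\epsilon^2/2$ per row, and the mixture hides it while $mJ\epsilon^2/2<\log N$. The precise statement applies to any prior.

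**Theorem 5.** *Suppose that Assumptions 1 and 2 hold and $J<\infty$. Let $w_1,\dots,w_N$ be unit vectors orthogonal to $u$, and let $\mathcal K$ contain $w_j\cos\alpha+u\sin\alpha$ for all $j$ and all sufficiently small $|\alpha|$. If $\gamma>0$ satisfies*
$$\frac{e^{\gamma^2/2+3\gamma}}N+\frac1{N^2}\sum_{j\ne l}e^{\gamma^2|w_j^\top w_l|}\le1.01, \tag{3.2}$$
*then $\mathcal E_m(\mathcal K,u)\ge\sin\big(\gamma/\sqrt{Jm}\big)$ for all sufficiently large $m$.*

**Remark 5.** Let $\mathcal K$ be the $(d+1)$-sparse unit vectors in $\mathbb R^{n+1}$, with $d\ge2$, $n>200d^2$ and $u=e_{n+1}$. Take the $w_j$ to be the normalized indicators of the $d$-subsets of $\{1,\dots,n\}$, and let $\gamma^2=d\log\frac n{200d^2}$.

Since $N\ge(200d)^de^{\gamma^2}$, the first term of (3.2) is below $0.001$. Comparing hypergeometric and binomial moment generating functions bounds the second by $(1+\frac dne^{\gamma^2/d})^d\le e^{1/200}$. Thus, for $n\ge d^3$ and $d$ large, one coordinate has uniform error at least of order $\sqrt{d\log n/m}$ as $m\to\infty$. Up to logarithms, this is the whole-signal rate in [6].

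## 4 Conclusion

Uniformity is nearly free for whole signals, but it can multiply the cost of one feature by $k\log(Lr)$. The uniform information $J$ determines when this happens and gives the constant. The exact constant is proved for small features and large $m$, and Theorems 2 and 3 leave logarithmic gaps. Our pilot estimate searches a net, so we make no claim of computational efficiency. It would be interesting to obtain the constant for features of arbitrary amplitude and to close the gaps for uniform dither.

## References

[1] A. Bora, A. Jalal, E. Price, A. G. Dimakis. Compressed sensing using generative models. *ICML*, 2017.

[2] J. Chen, J. Scarlett, M. K. Ng, Z. Liu. A unified framework for uniform signal recovery in nonlinear generative compressed sensing. *NeurIPS*, 2023.

[3] Y. Plan, R. Vershynin. The generalized Lasso with non-linear observations. *IEEE Trans. Inf. Theory*, 2016.

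[4] Z. Liu, J. Scarlett. The generalized Lasso with nonlinear observations and generative priors. *NeurIPS*, 2020.

[5] M. Genzel, A. Stollenwerk. A unified approach to uniform signal recovery from nonlinear observations. *Found. Comput. Math.*, 2023.

[6] P. Abdalla, R. Balan, J. Chen. Uniform recovery of structured signals from nonlinear observations: improved error rates. arXiv:2604.20075.

[7] Z. Liu, J. Scarlett. Information-theoretic lower bounds for compressive sensing with generative models. *IEEE J. Sel. Areas Inf. Theory*, 2020.

[8] A. Kamath, S. Karmalkar, E. Price. Lower bounds for compressed sensing with generative models. arXiv:1912.02938.

[9] J. Chen, A. Mazumdar, M. Yuan. Near-optimal lower bounds on one-bit compressed sensing of approximately sparse signals. arXiv:2607.06750.

[10] M. Davenport, P. Boufounos, M. Wakin, R. Baraniuk. Signal processing with compressive measurements. *IEEE J. Sel. Top. Signal Process.*, 2010.

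[11] J. Nelson, H. L. Nguyen, D. Woodruff. On deterministic sketching and streaming for sparse recovery and norm estimation. *Linear Algebra Appl.*, 2014.

[12] C.-H. Zhang, S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B*, 2014.

[13] H. Eftekhari, M. Banerjee, Y. Ritov. Inference in high-dimensional single-index models under symmetric designs. *JMLR*, 2021.

[14] Z. Ren, T. Sun, C.-H. Zhang, H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.*, 2015.

[15] T. Cai, Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*, 2017.

[16] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge, 1998.

[17] Y. Plan, R. Vershynin, E. Yudovina. High-dimensional estimation with geometric constraints. *Inf. Inference*, 2017.

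[18] P. J. Huber. Robust estimation of a location parameter. *Ann. Math. Statist.*, 1964.

[19] A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inf. Theory*, 1975.

[20] Y. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

# Supplementary Material

## A Technical Lemmas

We use the Hoeffding, Bernstein, Sudakov–Fernique and Gaussian concentration inequalities in their standard forms [21].

**Lemma 2** ([16, Lemma 19.34]). *Let $\mathcal F$ have envelope $F$ and satisfy $P\Phi^2<\eta_0^2$ for all $\Phi\in\mathcal F$. Let $\mathscr H(\eta)$ be the maximum of $1$ and the logarithm of its $L^2(P)$ bracketing number at scale $\eta$. Then, with $C$ absolute,*
$$\mathbb E\sup_{\Phi\in\mathcal F}|\mathbb G_m\Phi|\le C\int_0^{\eta_0}\!\sqrt{\mathscr H(\eta)}\,d\eta+C\sqrt m\,P\Big[F\,\mathbf 1\big(F>\eta_0\sqrt{m/\mathscr H(\eta_0)}\big)\Big].$$

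A family of densities $p_\alpha$ *has score $X$* if $\sqrt{p_\alpha}=(1+\frac\alpha2X)\sqrt{p_0}+o(\alpha)$ in $L^2$.

**Lemma 3** ([16, Theorem 7.2 and Lemma 25.34]). *Suppose that $p_\alpha$ has score $X$.*

1. *If $\alpha\sqrt m$ is constant, the log-likelihood ratio of $m$ samples is $\alpha\sum_iX_i-\frac12m\alpha^2\mathbb EX^2+o_{\mathbb P}(1)$ under $p_0$.*
2. *The laws of a fixed statistic $T$ have score $\mathbb E[X\mid T]$.*

The remaining lemmas are proved in Appendix C.

**Lemma 4** (Mixtures). *For probability densities $\Lambda_1,\dots,\Lambda_N$ with respect to a law $P_0$,*
$$4\,\mathrm{TV}\Big(\frac1N\sum_j(\Lambda_jP_0)^{\otimes m},P_0^{\otimes m}\Big)^2\le\frac1{N^2}\sum_{j,l}(P_0\Lambda_j\Lambda_l)^m-1.$$

**Lemma 5** (Generators). *Let $\ell\le Lr/2$. The union of any $\lceil(Lr/(4\ell))^k\rceil$ curves of length at most $\ell$ with a common starting point is the range of an $L$-Lipschitz map on $\mathbb B_2^k(r)$.*

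In the next two lemmas, Assumptions 1 and 2 hold and $\mathcal K\subset\mathbb S^{n-1}$. The *$\rho$-cell* with center $w=G(z)$ is the image of the latent points within distance $\rho/L$ of $z$. For $\rho\le Lr$, the volumetric bound covers $\mathcal K$ by at most $(3Lr/\rho)^k$ such cells. With suprema over $x$ in the cell, put
$$D_w=\sup_x|a^\top(x-w)|,\qquad O_w=\sup_x\big(|f(a^\top x)-f(a^\top w)|\wedge1\big).$$

**Lemma 6** (Oscillation). *The sub-Gaussian norm of $D_w$ is at most $C\rho\sqrt k$, and $\|O_w\|_{L^4}\le C(\rho\sqrt k)^{1/8}$. For any two unit vectors $x,w$,*
$$\big\||f(a^\top x)-f(a^\top w)|\wedge1\big\|_{L^4}\le C\|x-w\|_2^{1/8}.$$

**Lemma 7** (Pilot). *Let $\mathcal W$ be the set of centers of such a cover with $\rho=m^{-6}$. There is a decoder $\tilde x\in\mathcal W$ for which, with probability at least $0.99$, $\|\tilde x-x^*\|_2\le C\sqrt{H_m/m}$ for all $x^*\in\mathcal K$.*

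Let $\nu$ be the law of $f(g)$, and let $\pi_y$ be the conditional law of $g$ given $f(g)=y$. Write
$$R_\alpha(t,b)=(t\cos\alpha+b\sin\alpha,\ b\cos\alpha-t\sin\alpha).$$
The operators $U_\alpha\xi(y,t,b)=\xi(y,R_\alpha(t,b))$ form a strongly continuous unitary group on $L^2(\nu\otimes dt\otimes db)$.

**Lemma 8** (Regularity). *Suppose that $S(\psi)=\mathbb E[\psi s]$ for all $\psi$, where $s=s(f(g),g)\in L^2$. For $\nu$-almost every $y$, the law $\pi_y$ has an absolutely continuous density with $\pi_y'(t)=(s(y,t)-t)\pi_y(t)$. Moreover, $\xi(y,t,b)=\sqrt{\pi_y(t)\varphi(b)}$ satisfies*
$$U_\alpha\xi=\xi+\tfrac\alpha2bs\xi+o(\alpha)\quad\text{in }L^2.$$

## B Proofs of Main Results

### B.1 Upper Bound in Theorem 1

Fix $\psi$ with $S(\psi)=1$. Constants may now depend on $\psi$. Let $\kappa$ be small, and define
$$\Phi_{x,x'}=\psi(f(a^\top x),a^\top x')\,a^\top u_{x'}.$$
The decoder (3.1), with the pilot of Lemma 7, is $u^\top\tilde x+P_m\Phi_{x^*,\tilde x}$.

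**(1) Bias.** For unit $x,x'$, write $x=x'\cos\alpha+e\sin\alpha$, where $e\perp x'$ is a unit vector and $\alpha\in[0,\pi]$. The vector $u_{x'}-(u^\top e)e$ is orthogonal to $x$ and $x'$, so it contributes nothing to $P\Phi_{x,x'}$. Taking $g=a^\top x$ and $g'=a^\top(e\cos\alpha-x'\sin\alpha)$ gives $P\Phi_{x,x'}=(u^\top e)M(\alpha)$, where
$$M(\alpha)=\mathbb E\big[\psi(f(g),g\cos\alpha-g'\sin\alpha)(g\sin\alpha+g'\cos\alpha)\big].$$
We have $M(0)=0$, $M'(0)=S(\psi)=1$ and $|M''|\le C$. Since $u^\top x=u^\top x'+\alpha\,u^\top e+O(\alpha^2)$,
$$|u^\top x'+P\Phi_{x,x'}-u^\top x|\le C\|x-x'\|_2^2. \tag{B.1}$$

**(2) Reduction to a fixed net.** Take a $\kappa$-net of $\mathcal K$, project it onto $u^\perp$, and normalize. This gives a set $\mathcal M$ of at most $(3Lr/\kappa)^k$ unit vectors orthogonal to $u$. Every $x\in\mathcal K$ is within $3\kappa$ of some $w(x)\in\mathcal M$. Consider
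$$\mathcal F=\{\Phi_{x,x'}-\Phi_{w(x),w(x)}:\ x,x'\in\mathcal K,\ \|x-x'\|_2\le\kappa\}.$$
Since $\psi$ is bounded and Lipschitz, with $w=w(x)$ we have
$$|\Phi_{x,x'}-\Phi_{w,w}|\le C\Big(|f(a^\top x)-f(a^\top w)|\wedge1+|a^\top(x'-w)|\Big)|a^\top u|+C\kappa|a^\top x'|.$$
By Lemma 6 and Cauchy–Schwarz, every member of $\mathcal F$ has $L^2$ norm less than $\eta_0=C\kappa^{1/8}$.

If $x,x'$ lie in $\rho$-cells with centers $v,v'$, then similarly
$$|\Phi_{x,x'}-\Phi_{v,v'}|\le C(O_v+D_{v'})|a^\top u_{v'}|+C\big(D_{v'}+\rho|a^\top v'|\big).$$
For $\rho\sqrt k\le1$, the right side has $L^2$ norm at most $C(\rho\sqrt k)^{1/8}$. Take $\rho=c\eta^8/\sqrt k$, and use one bracket for each triple $(v,v',w)$. Since $Lr\ge k\vee3$, this gives $\mathscr H(\eta)\le Ck\log(Lr/(\kappa\eta))$ for $\eta\le1$.

An envelope is $F=C(|a^\top u|+\sup_{x\in\mathcal K}|a^\top x|)$. Because $\mathcal K$ is an $Lr$-cell, Lemma 6 bounds $PF^4$ in terms of $k$ and $Lr$. The last term of Lemma 2 therefore tends to zero uniformly in $n,G,u$. Hence
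$$\mathbb E\sup_{\Phi\in\mathcal F}|\mathbb G_m\Phi|\le C\kappa^{1/8}\sqrt{k\log(Lr/\kappa)}+o(1). \tag{B.2}$$

**(3) The process on the net.** For $w\in\mathcal M$, write $\Phi_{w,w}=\bar\psi\,a^\top u+\Xi_w$. The first term does not depend on $w$, and $|\mathbb G_m(\bar\psi\,a^\top u)|\le C$ with probability at least $0.99$.

Since $w\perp u$, the variable $\Xi_w$ has the law of $(\psi-\bar\psi)g'$, regardless of $w,n,G$. Its mean is zero and its variance is $V(\psi)$. The central limit theorem and a union bound give, with probability at least $0.99-o(1)$,
$$\max_{w\in\mathcal M}|\mathbb G_m\Xi_w|\le\sqrt{2V(\psi)\log\big(200(3Lr/\kappa)^k\big)}+1.$$

**(4) Conclusion.** On the event of Lemma 7, for large $m$, we have $\|\tilde x-x^*\|_2\le\kappa$, and the bias (B.1) is $O(H_m/m)=o(m^{-1/2})$. Applying Markov's inequality to (B.2), we obtain
$$\limsup_{m\to\infty}\sqrt m\,\mathcal E_m(\kappa)\le\big(\sqrt{2V(\psi)}+C\kappa^{1/8}\big)\sqrt{k\log(3Lr/\kappa)}+C.$$
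Choose $\psi$ with $V(\psi)$ close to $1/J$, then $\kappa=\kappa_*$ small, and then $L_*$ large. Smaller $\kappa$ are covered by monotonicity. ∎

### B.2 Proof of Theorem 5

**(1) The dual function.** By Definition 2, $\psi-\bar\psi\mapsto S(\psi)$ is a well-defined linear functional of norm $\sqrt J$ on a subspace of $\{X\in L^2:\mathbb E[X\mid f]=0\}$. The Riesz theorem gives $h(f,g)$ satisfying (2.2) with $\mathbb Eh^2=J$. Lemma 8 then applies with $s=\mathbb E[h\mid f(g),g]$.

**(2) The tilted laws.** Put $x_{j,\alpha}=w_j\cos\alpha+u\sin\alpha$ and $(g,g')=R_\alpha(a^\top w_j,a^\top u)$, so that $g=a^\top x_{j,\alpha}$. Define a probability density with respect to $P$ by
$$\Lambda_{j,\alpha}=\frac{\big(1-\frac\alpha2g'h(f,g)\big)^2}{1+\alpha^2J/4}.$$
Under $Q^\pm$, set $\alpha=\pm\gamma/\sqrt{Jm}$, draw $j$ uniformly, draw the rows independently from $\Lambda_{j,\alpha}P$, and let $x=x_{j,\alpha}$.

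**(3) The data are indistinguishable.** For $X\in L^2$ we have $|1-\alpha X|=1-\alpha X+o(\alpha)$ in $L^2$. Thus the tilted laws of $(f,g,g')$ have score $-g'h$. By Lemma 3(2), the square root of the density of $(f(g),g,g')$ is $\xi-\frac\alpha2bs\xi+o(\alpha)$.

The observed triple $(y,a^\top w_j,a^\top u)$ is obtained by undoing the rotation. By Lemma 8, the square root of its density is
$$U_\alpha\big(\xi-\tfrac\alpha2bs\xi\big)+o(\alpha)=\xi+o(\alpha).$$
The component of $a$ orthogonal to $w_j$ and $u$ remains an independent standard Gaussian. For each $j$, the two laws of an observed row therefore have squared Hellinger distance $o(1/m)$. Tensorizing and averaging over $j$ shows that the two laws of $(A,y)$ are at total variation $o(1)$.

**(4) The ensemble is typical.** Rotations act continuously on Gaussian $L^2$, so $g'h(f,g)$ converges in $L^2(P)$ to $X_j=(a^\top u)h(f,a^\top w_j)$ as $\alpha\to0$. Hence $\Lambda_{j,\alpha}$ has score $-X_j$.

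We have $PX_j^2=J$. Given $f$, the Hermite expansion of $h(f,\cdot)$ has no constant term, so $|PX_jX_l|\le J|w_j^\top w_l|$. By Lemma 3(1) and the multivariate central limit theorem, the likelihood ratio of the ensemble converges in law under $P^{\otimes m}$ to
$$W=\frac1N\sum_je^{\gamma Z_j-\gamma^2/2}.$$
Here the $Z_j$ are jointly Gaussian and standard, with $|\mathbb EZ_jZ_l|\le|w_j^\top w_l|$. The function $(1-z)_+$ is bounded and continuous on $[0,\infty)$, so the total variation distance to $P^{\otimes m}$ converges to $\mathbb E(1-W)_+$.

Let $W'\le W$ retain only the terms with $Z_j\le\gamma+3$. Then $\mathbb EW'=\mathbb P(Z_1\le3)\ge0.998$. The diagonal and off-diagonal parts of $\mathbb EW'^2$ are bounded by the two terms of (3.2). Thus
$$\mathbb E(1-W)_+\le\sqrt{\mathbb E(1-W')^2}\le\sqrt{0.014}<\tfrac18.$$
Lemma 1 completes the proof. ∎

### B.3 Lower Bound in Theorem 1

We may assume $J<\infty$. Let $N=\lceil(Lr/20)^k\rceil$. Choose unit vectors $w_j\perp u$ with $|w_j^\top w_l|\le1/(400\log N)$ for $j\ne l$. Normalized random sign vectors provide these in dimension $O(\log^3N)$. Let $e_0$ be a further unit vector, orthogonal to $u$ and all the $w_j$.

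For each $j$, follow the quarter circle from $e_0$ to $w_j$. Continue along $x_{j,\alpha}$ to $\alpha=\kappa$ and back to $\alpha=-\kappa$. These curves have length less than $5$ and satisfy $|u^\top x|\le\kappa$. By Lemma 5, their union is the range of an admissible $G$.

Take $\gamma=\sqrt{2\log N}-4$. The left side of (3.2) is at most $e^{-\sqrt{2\log N}-4}+e^{1/200}$, which is below $1.01$ for large $Lr$. Also $\gamma^2/H\to2$ as $Lr\to\infty$, uniformly in $k$. Theorem 5 gives the result. ∎

## C Other Omitted Proofs

**Proof of Lemma 1.** Suppose that a decoder has uniform error less than $\epsilon$ on an event of $P^{\otimes m}$-probability at least $3/4$. This event depends only on $(A,\mathbf f)$, so it has probability at least $5/8$ under both laws. Therefore $Q^+(\hat\theta>0)\ge5/8$ and $Q^-(\hat\theta>0)\le3/8$. This contradicts the second hypothesis. ∎

**Proof of Lemma 4.** If $W$ is the likelihood ratio of the mixture, then $2\,\mathrm{TV}=\mathbb E|W-1|\le\sqrt{\mathbb EW^2-1}$. Expand the square. ∎

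**Proof of Lemma 5.** By volume, a maximal $2\ell/L$-separated set $\{z_j\}\subset\mathbb B_2^k(r/2)$ has at least $(Lr/(4\ell))^k$ points. Parametrize the curves by 1-Lipschitz maps $\Gamma_j$ on $[0,\ell]$. Set $G(z)=\Gamma_j(\ell-L\|z-z_j\|_2)$ when $\|z-z_j\|_2\le\ell/L$, and let $G$ equal the common starting point elsewhere. This map is continuous and piecewise $L$-Lipschitz along every segment, so it is $L$-Lipschitz. ∎

**Proof of Lemma 6.** Compare $a^\top G(z)$ with $L\,a_0^\top z$, where $a_0\sim\mathcal N(0,I_k)$. Sudakov–Fernique gives $\mathbb ED_w\le2\rho\sqrt k$. Since $D_w$ is $\rho$-Lipschitz in $a$, Gaussian concentration bounds its sub-Gaussian norm.

By (2.1), $\mathbb EO_w\le C\beta+\mathbb P(D_w>\beta)$ for every $\beta>0$. Markov's inequality and optimization give $\mathbb EO_w^4\le\mathbb EO_w\le C\sqrt{\mathbb ED_w}$. The same argument applies with a single point in place of the cell. ∎

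**Proof of Lemma 7.** The claim is trivial if $m<k$, so assume $m\ge k$. Clipping the identity at a high level and rescaling gives a bounded Lipschitz $T$ with $\mathbb E[T(f(g))g]=1$. Let $\tilde x$ maximize $\sum_iT(y_i)a_i^\top w$ over $w\in\mathcal W$.

Let $\mathcal V$ be the set of normalized differences of points of $\mathcal W$. There are at most $e^{CH_m}$ pairs $(w,v)\in\mathcal W\times\mathcal V$. For each pair, $T(f(a^\top w))a^\top v$ and $O_w|a^\top v|$ have bounded sub-Gaussian norms. The first has mean $w^\top v$, and by Lemma 6 the second has mean at most $Cm^{-1/2}$. Hoeffding's inequality and a union bound show that, with probability at least $0.99$,
$$\big|P_m[T(f(a^\top x))a^\top v]-w^\top v\big|\le C\sqrt{H_m/m}$$
for every pair $(w,v)$ and every $x$ in the cell of $w$.

Take $x=x^*$. If $\tilde x\ne w$, take $v=(\tilde x-w)/\|\tilde x-w\|_2$. The empirical term is nonnegative by optimality, while $w^\top v=-\frac12\|\tilde x-w\|_2$. Since $\|x^*-w\|_2\le m^{-6}$, the claim follows. ∎

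**Proof of Lemma 8.** Apply the hypothesis to products $\psi_1(y)\psi_2(t)$, with $\psi_2$ in a countable family that is dense in $C_c^1(\mathbb R)$. For almost every $y$, this gives $\pi_y'=(s-t)\pi_y$ as distributions. The right side is a finite signed measure, so $\pi_y$ has a density of bounded variation. The right side then has an integrable density, so the density of $\pi_y$ is absolutely continuous.

The derivative of $\sqrt{\pi_y+\eta}$ is dominated by $\frac12|s-t|\sqrt{\pi_y}\in L^2$. Letting $\eta\downarrow0$ gives $(\sqrt{\pi_y})'=\frac12(s-t)\sqrt{\pi_y}$. Thus $\xi(y,\cdot,\cdot)$ is a Sobolev function, with angular derivative $(b\partial_t-t\partial_b)\xi=\frac12bs\xi\in L^2$. Integrating along almost every circle gives
$$U_\alpha\xi-\xi=\int_0^\alpha U_{\alpha'}\big(\tfrac12bs\xi\big)\,d\alpha'.$$
Strong continuity finishes the proof. ∎

## D Proofs for Specific Models

### D.1 Proof of Corollary 1

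**Finite-valued links.** Let $\mathcal Y$ be the set of values and $p_t(y)=\mathbb P(f(t)=y)$. Let $\mathcal H$ be the $L^2$ space of the law of $(f(g),g)$. Since $I<\infty$, we have $S(\psi)=\langle\psi,s\rangle$ for some $s\in\mathcal H$. By Lemma 8, after modification on a null set, $t\mapsto p_t(y)$ is locally absolutely continuous with derivative $s(y,t)p_t(y)$.

The operator $\mathcal B\psi=\bar\psi$ on $\mathcal H$ has integral kernel $\mathbf 1(f(t)=y)/p_t(y)$. Its squared Hilbert–Schmidt norm is at most $|\mathcal Y|$, so it is compact. Moreover, $V(\psi)=\langle\psi,(1-\mathcal B^*\mathcal B)\psi\rangle$.

We claim that $s$ is orthogonal to the null space of $1-\mathcal B^*\mathcal B$. If $V(\psi)=0$, then for almost every $t$ we have $\psi(f(t),t)=\bar\psi$ almost surely. Hence $\bar\psi$ takes finitely many values $z$, and the sets $E_{z,t}=\{y:\psi(y,t)=z\}$ satisfy $p_t(E_{z,t})=\mathbb P(\bar\psi=z)$.

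An absolutely continuous function has derivative zero almost everywhere on each level set. Apply this to $t\mapsto p_t(E)$ for each of the finitely many $E\subset\mathcal Y$. It gives $\sum_{y\in E_{z,t}}s(y,t)p_t(y)=0$ for almost every $t$. Multiplying by $z$, summing and integrating yields $\langle\psi,s\rangle=0$.

By the Fredholm alternative, $s=(1-\mathcal B^*\mathcal B)\psi_*$ for some $\psi_*\in\mathcal H$. Cauchy–Schwarz gives $S(\psi)^2\le V(\psi_*)V(\psi)$, so $J<\infty$.

**Gaussian noise before the quantizer.** Let $p$ be the density of $\tau$. Applying Gaussian integration by parts to $t\mapsto\int\psi(\mathcal Q_\delta(z),t)p(z-t)\,dz$ gives $S(\psi)=-\mathbb E[\psi\,p'(\tau)/p(\tau)]$. In particular, $S$ is continuous in $L^2$.

Let $B(z)=6\{z/\delta\}^2-6\{z/\delta\}+1$ and $\bar B(\tau)=\mathbb E_gB(g+\tau)$. The function $\bar B$ is smooth, periodic and strictly less than $1$. Put
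$$\chi(\tau,t)=\frac{B(t+\tau)-\bar B(\tau)}{1-\bar B(\tau)},\qquad h=-\frac{\partial_\tau(\chi p)}p=\frac{\tau\chi}{\sigma^2}-\partial_\tau\chi.$$
For fixed $t$, the function $\psi(\mathcal Q_\delta(t+\tau),t)$ is constant in $\tau$ between consecutive thresholds, and $\chi=1$ at every threshold. Thus $p'$ and $\partial_\tau(\chi p)$ have the same integral on each such interval, and $\mathbb E[h\psi]=S(\psi)$. Also $\mathbb E_g\chi(\tau,g)=0$, so $\mathbb E[h\mid f]=0$. By (2.2), $J\le\mathbb Eh^2<\infty$.

The function $B$ has mean zero over a period. Its Fourier series shows that $\bar B$ and $\bar B'$ tend to zero uniformly as $\delta\to0$. Since $\{(g+\tau)/\delta\}$ becomes uniform, $\delta^2\mathbb Eh^2\to\int_0^1(12v-6)^2dv=12$.

Conversely, approximate $\psi(y,t)=y-t$ in $L^2$. It equals $\tau+e$, where the quantization error satisfies $|e|\le\delta/2$ and $\mathbb Ee^2\sim\delta^2/12$. Hence $S(\psi)\to1$ and $V(\psi)\le\mathbb Ee^2$, which gives $\liminf\delta^2J\ge12$. ∎

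### D.2 Proof of Theorem 2

Constants in this subsection and the next are absolute. Let $\epsilon$ be the claimed lower bound. Use the generator of Appendix B.3 with $\kappa=1$ and orthonormal $w_j$, so that $\log N\ge H/2$. Its range contains $x_j^\pm=\sqrt{1-\epsilon^2}\,w_j\pm\epsilon u$. For one row, write $t=\sqrt{1-\epsilon^2}\,a^\top w_j$ and $\beta=\pm\epsilon\,a^\top u$.

Let $B(z)=(1-|z|)_+$ and $\bar B(z)=\mathbb E_tB(z+t)\le\frac12$. Let $\vartheta$ be a 1-Lipschitz cutoff that equals $1$ for $|z|\le\lambda-2$ and $0$ for $|z|\ge\lambda-1$. Define
$$\chi(z,t)=\vartheta(z)\frac{B(z+t)-\bar B(z)}{1-\bar B(z)},\qquad \Lambda_j=1+\mathbf 1(|\beta|\le\beta_0)\,\beta\,\partial_z\chi(\tau+\beta,t).$$
With $t'$ an independent copy of $t$,
$$|\partial_z\chi(z,t)|\le C\big(\mathbf 1(|z+t|\le1)+\mathbb P(|z+t'|\le1)\big).$$
Thus $\Lambda_j\ge0$ for a small absolute $\beta_0\le1$, and $\int(\partial_z\chi)^2dz\le C$. Because of the cutoff, $\mathbb E[\Lambda_j\mid a]=1$. Under $Q^\pm$, draw $j$ uniformly, draw the rows from $\Lambda_jP$, and use $x_j^\pm$. Given $j$, the matrix $A$ is still standard Gaussian.

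If $|\beta|\le\beta_0$ and $|t|\le\lambda-2$, then $\chi(-t,t)=1$. Therefore
$$Q^\pm(y=-1\mid a,j)=\frac{\lambda-t-\beta+\beta\chi(-t,t)}{2\lambda}=\frac{\lambda-t}{2\lambda},$$
which does not depend on the sign. The two laws of the data are at total variation at most
$$2me^{-\beta_0^2/(2\epsilon^2)}+2me^{-(\lambda-2)^2/2}<\tfrac14.$$

Given $(a^\top u,\tau)$, the $\Lambda_j$ are independent under $P$. They have conditional mean $1$, since $\mathbb E_t\chi(z,t)=0$. Hence $P\Lambda_j\Lambda_l=1$ for $j\ne l$, while $P\Lambda_j^2\le1+C\epsilon^2/\lambda$. For small $c$, the right side in Lemma 4 is at most $N^{-1}e^{Cm\epsilon^2/\lambda}\le N^{-1/2}\le1/16$. Lemma 1 applies. ∎

### D.3 Proof of Theorem 3

By scaling, assume $\delta=1$.

**(1) A tilt with exact marginals.** We claim that for $0<|\beta|\le\beta_0$ there is a function $\Lambda_\beta(v,z)\ge0$ on $[0,1]^2$ with the following properties.

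- Its integral in either variable equals $1$.
- If $z$ has density $\Lambda_\beta(v,\cdot)$, the law of $\lfloor v+\beta+z\rfloor$ is the same for $\beta$ and $-\beta$.
- It satisfies $\iint(\Lambda_\beta-1)^2\le C\beta^2\log(1/|\beta|)$.

Write $\eta=|\beta|$. For $2\eta\le v\le1-2\eta$, set
$$\Lambda^0(v,z)=\frac v{v+\beta}\mathbf 1(z\ge1-v-\beta)+\frac{1-v}{1-v-\beta}\mathbf 1(z<1-v-\beta).$$
The output is then Bernoulli with mean $v$. For all other $v$, let $\Lambda^0(v,\cdot)$ be the uniform density on $[3\eta,1-3\eta]$. The output is then $0$ if $v<2\eta$ and $1$ if $v>1-2\eta$. Thus $\Lambda^0$ integrates to $1$ in $z$ and has the second property. It has the third because
$$\iint(\Lambda^0-1)^2=\int_{2\eta}^{1-2\eta}\frac{\eta^2\,dv}{(v+\beta)(1-v-\beta)}+\frac{24\eta^2}{1-6\eta}.$$

It remains to correct the other marginal. Let $\Delta(z)=\int(\Lambda^0-1)\,dv$. Then
$$\textstyle\int\Delta=0,\qquad\|\Delta\|_\infty\le C\eta\log(1/\eta),\qquad\|\Delta\|_{L^2}^2\le\iint(\Lambda^0-1)^2.$$
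Put $\Delta_1=\Delta\mathbf 1_{[0,1/2]}-5\big(\int_0^{1/2}\Delta\big)\mathbf 1_{[0.4,0.6]}$ and $\Delta_2=\Delta-\Delta_1$. Both have integral zero. They are supported in $[0,0.6]$ and $[0.4,1]$, respectively. Define
$$\Lambda_\beta=\Lambda^0-10\,\mathbf 1_{[0.2,0.3]}(v)\Delta_1(z)-10\,\mathbf 1_{[0.7,0.8]}(v)\Delta_2(z).$$
Both marginals now equal $1$. For small $\beta_0$, the function is nonnegative, and each correction is supported on a $z$-interval where the output is constant. The law of the output is therefore unchanged, and the claim follows. For all other $\beta$, put $\Lambda_\beta=1$.

**(2) The signals.** Take a maximal $\sqrt{\log m}$-separated subset of $\mathbb B_2^{k-2}(R/4)$. Lift it to the upper hemisphere of radius $R/2$ in $\operatorname{span}(e_2,\dots,e_k)$. This gives $N\ge(R/(4\sqrt{\log m}))^{k-2}$ vectors $w_j$ of equal norm, with $\|w_j\pm w_l\|_2^2\ge\log m$ for $j\ne l$. Let
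$$\epsilon=\frac c{\sqrt{\log m}}\min\Big\{1,\sqrt{\frac{\log N}m}\Big\},\qquad x_j^\pm=w_j\pm\epsilon e_1.$$
For one row, set $v_j=\{a^\top w_j-\frac12\}$, $z=\tau+\frac12$, $\beta=\pm\epsilon\,a^\top e_1$ and $\Lambda_j=\Lambda_\beta(v_j,z)$. Define $Q^\pm$ from these densities as in Appendix D.2.

Given $j$, the matrix $A$ is standard Gaussian. Given also the row $a$, the observation is determined by $\lfloor v_j+\beta+z\rfloor$. By step (1), the two laws of the data are at total variation at most $2me^{-\beta_0^2/(2\epsilon^2)}<1/4$.

**(3) The ensemble.** For $j\ne l$, the vectors $w_j+w_l$ and $w_j-w_l$ are orthogonal. Hence $\|pw_j+qw_l\|_2^2\ge\frac12(p^2+q^2)\log m$ for integers $p,q$. The $(p,q)$ Fourier coefficient of the law of $(v_j,v_l)$ has modulus
$$e^{-2\pi^2\|pw_j+qw_l\|_2^2}\le m^{-\pi^2(p^2+q^2)}.$$
Its density is therefore at most $1+5m^{-9}$. Under $P$, this pair is independent of $(\beta,z)$. Step (1) gives
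$$P\Lambda_j\Lambda_l\le1+5m^{-9},\qquad P\Lambda_j^2=1+P(\Lambda_j-1)^2\le1+C\epsilon^2\log(1/\epsilon).$$
Since $1/\epsilon\le m/c$, a small $c$ ensures $Cm\epsilon^2\log(1/\epsilon)\le\frac12\log N$. The right side in Lemma 4 is then at most $N^{-1/2}+e^{5m^{-8}}-1\le1/16$. Lemma 1 gives $\mathcal E_m(\mathcal K,e_1)\ge\epsilon$. Finally, $\log N\gtrsim k\log(R/\sqrt{\log m})$. ∎

### D.4 Proof of Theorem 4

**Upper bound.** With the pilot of Lemma 7, let $\hat x=\tilde x+(\mu m)^{-1}A^\top(y-f_0(A\tilde x))$. Since $P[f_0(a^\top x)a]=\mu x$ for unit $x$,
$$\mu\,u^\top(\hat x-x^*)=P_m[\tau\,a^\top u]+(P_m-P)\big[(f_0(a^\top x^*)-f_0(a^\top\tilde x))\,a^\top u\big].$$
Fix $M$ unit vectors $u$, with $\log(2M)\le m$. By Bernstein's inequality and Lemma 6, the following hold with probability at least $0.99$, for all these $u$ and all $w,w'\in\mathcal W$:
$$|P_m[\tau\,a^\top u]|\lesssim\sqrt{\frac{\log(2M)}m},\qquad (P_m+P)\big[D_w|a^\top u|\big]\lesssim m^{-6}\sqrt k,$$
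$$\big|(P_m-P)[(f_0(a^\top w)-f_0(a^\top w'))a^\top u]\big|\lesssim\|w-w'\|_2\sqrt{\frac{H_m+\log M}m}.$$
Take $w$ to be the center of the cell of $x^*$, and take $w'=\tilde x$. Then $\|w-w'\|_2\lesssim\sqrt{H_m/m}\le1$, so the error is $O(\sqrt{\log(2M)/m}+H_m/m)$. The cases $M=1$ and $M=n$ give the two upper bounds.

**Lower bound $m^{-1/2}$.** Let $u,e_0,e_1,\dots$ be orthonormal. The signals $\sqrt{1-\epsilon^2}\,e_0\pm\epsilon u$ lie on a short arc, which is an admissible range. Their data laws have relative entropy at most $Cm\epsilon^2$. With $\epsilon=c/\sqrt m$, apply Pinsker's inequality and Lemma 1, without any tilt.

**Lower bound $H_m/m$.** Let $\rho=c_0\sqrt{H_m/m}$, where $c_0\le1/24$ is small, and put
$$x_j^\pm=\sqrt{1-\rho^2-\rho^4}\,e_0+\rho(e_j\pm\rho u).$$
A spherical curve of length at most $6\rho$ starting at $e_0$ visits both $x_j^+$ and $x_j^-$. Lemma 5 accommodates $N=\lceil(Lr/(24\rho))^k\rceil$ such pairs. Since $Lr\ge k$,
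$$\frac{Lr}{24\rho}\ge\sqrt{\frac{Lrm}{\log(Lrm)}}\ge(Lrm)^{1/4},$$
so $\log N\ge H_m/4$.

For one row, write $t=\sqrt{1-\rho^2-\rho^4}\,a^\top e_0$ and $b=a^\top u$. Under $Q^\pm$, draw $j$ uniformly and use $x_j^\pm$. In each row, replace $a^\top e_j$ by $z\mp\rho b$, where $z$ is a fresh standard normal. Then $y=f_0(t+\rho z)+\tau$.

Compare this with the reference law in which $a$ is standard Gaussian and $y$ is given by the same formula with $z$ independent of $a$. The reference law does not depend on $j$ or the sign. Let $p(y\mid t,z)$ be the conditional density of $y$. The likelihood ratio of one observed row is
$$\Lambda_j=\frac{\varphi(z_j)}{\varphi(a^\top e_j)}\cdot\frac{p(y\mid t,z_j)}{\mathbb E_{g'}p(y\mid t,g')},\qquad z_j=a^\top e_j\pm\rho b.$$
Under the reference law, given $(t,b,y)$, these ratios are independent with mean $1$. By convexity of $z\mapsto1/z$ and the Lipschitz property of $f_0$,
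$$\int\frac{p(y\mid t,z)^2}{\mathbb E_{g'}p(y\mid t,g')}\,dy\le\mathbb E_{g'}e^{C\rho^2(z-g')^2}.$$
Using $\varphi(v+\beta)^2/\varphi(v)=e^{\beta^2}\varphi(v+2\beta)$, we obtain for small $c_0$
$$\mathbb E\Lambda_j^2\le\mathbb E\exp\big(\rho^2b^2+C\rho^2(g\mp\rho b-g')^2\big)\le e^{C'\rho^2}.$$

Choose $c_0$ so that $C'c_0^2\le1/8$. By Lemma 4, each law of the data is within total variation $\frac12e^{-H_m/16}<1/8$ of the reference law. The likelihood ratio of a row of the ensemble is just the first factor of $\Lambda_j$. The same calculation therefore places the ensemble within $1/8$ of $P^{\otimes m}$. Lemma 1 yields $\mathcal E_m(1)\ge\rho^2=c_0^2H_m/m$. ∎
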